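# Convex Generalized Quadratic Programs on Hilbert Spaces: Norm Convergence of FISTA and a Counterexample for Unrestricted Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the iterates of FISTA, with the usual step size and momentum rules, converge in norm for every solvable convex quadratic program on a Hilbert space whose constraint set is the intersection of a closed affine subspace and finitely many closed half spaces. No error bound, closed range condition, or constraint qualification is needed. The theorem covers a wider class of problems, built from a smooth strongly convex function, a bounded linear operator, and generalized polyhedral convex functions. We also show that finitely many linear constraints can destroy norm convergence: successive projections onto two closed subspaces and three hyperplanes, taken in a suitable order, may diverge in norm.

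**Keywords:** Generalized quadratic program, Affine variational inequality, Generalized polyhedral convex set, FISTA, Norm convergence, Product of projections

## 1 Introduction

In finite dimensions, the convergence theory of iterative methods for quadratic programs and symmetric affine variational inequalities (AVIs) rests largely on the local error bounds of Luo and Tseng [1, 2]. Qualitative properties of these problems are treated in [3].

Using the *generalized polyhedral convex sets* of Bonnans and Shapiro [4], Yen and Yang [5] introduced generalized AVIs on normed spaces. With reference to [1], they singled out the symmetric problems, and they asked for infinite-dimensional error bounds. Results of this kind were obtained in [6]. However, error bounds cannot cover all such problems. Even for the equation $Mx=0$ on a Hilbert space, a local error bound forces $M$ to have closed range, which excludes every compact operator of infinite rank. One is thus led to ask whether the main consequence of an error bound, the *norm convergence of the iterates*, survives without it.

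We study this question for FISTA, the accelerated proximal gradient method of Nesterov [7] and Beck and Teboulle [8]. Weak convergence of its iterates was proved by Chambolle and Dossal [9] for modified parameters. The original parameters were handled in 2025 by Jang and Ryu [10] and by Boţ, Fadili, and Nguyen [11]. Norm convergence can fail for a convex quadratic function on a closed convex cone [12]. For the associated differential equation with stronger damping, it holds under assumptions such as evenness of the objective function [13]. The closest result to ours is due to Bartz, Bauschke, Gao, and Moursi [14], who proved norm convergence for convex quadratic minimization over a closed affine subspace. There the proximal gradient operator is affine, a property which one inequality constraint destroys.

Our main result, Theorem 4.1, gives norm convergence for *every* solvable convex generalized quadratic program on a Hilbert space, under the standard parameter conditions (9). It also applies to accelerated alternating projections between two generalized polyhedral convex sets whose distance is attained, and to solvable problems with a non-quadratic objective $\psi(Bx)+g(x)$, where $\psi$ is smooth and strongly convex and $g$ is generalized polyhedral convex. The proof uses the Lagrange multiplier rule of [5] to factor certain differences of squared distances, up to summable errors, through a finite-dimensional orthant. An inequality valid in any metric space then yields the Cauchy property.

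It is not a general principle that finitely many linear constraints preserve norm convergence. Products of projections onto two closed subspaces converge in norm [15], while those onto three subspaces need not [16, 17]. Theorem 5.1 shows that divergence already occurs when three *hyperplanes* are added to two subspaces.

Sect. 2 describes the optimization model, and Sect. 3 proves the metric inequality. FISTA and unrestricted projections are studied in Sects. 4 and 5, respectively. Sect. 6 lists some open questions.

## 2 Generalized Composite Programs on Hilbert Spaces

Throughout, $H$ and $Y$ are real Hilbert spaces. The scalar product of $p,h\in\mathbb R^k$ is written $p\cdot h$, and their coordinates are marked by superscripts. The metric projection onto a closed convex set $K$ is $P_K$, and the indicator function of $K$ is $\delta_K$.

A set $K\subset H$ is *generalized polyhedral convex* iff
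$$K=\{x\in L:\ \langle a_i,x\rangle\le\alpha_i,\ i=1,\dots,k\},\tag{1}$$
where $L$ is a closed affine subspace. Let $L^\perp$ be the orthogonal complement of $L-L$, and let $I(x)$ be the set of indices active at $x\in K$. The multiplier rule [5, Theorem 4.1], applied with the zero operator, describes the normal cone:
$$N(x;K)=L^\perp+\Big\{\sum_{i\in I(x)}\lambda_ia_i:\ \lambda_i\ge0\Big\}.\tag{2}$$

**Definition 2.1.** (See [18]) A proper function $g$ on $H$ is *generalized polyhedral convex* iff it equals the maximum of finitely many continuous affine functions on a generalized polyhedral convex set, and equals $+\infty$ elsewhere.

**Proposition 2.1.** *Let $g$ be generalized polyhedral convex. Suppose that $u_n\rightharpoonup\bar u$ weakly, $\nu_n\in\partial g(u_n)$, and $\nu_n\to\bar\nu$ in norm. Then there exist $k$, $n_0$, and vectors $p_n,h_n\in\mathbb R^k_+$ such that, for all $j,r\ge n_0$,*
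$$g(u_r)-g(\bar u)=\langle\bar\nu,u_r-\bar u\rangle,\qquad \langle\bar\nu-\nu_j,u_r-\bar u\rangle=p_j\cdot h_r.\tag{3}$$

**Proof** The epigraph $K\subset H\times\mathbb R$ of $g$ has the form (1). The points $\xi_n=(u_n,g(u_n))$ converge weakly to $\bar\xi=(\bar u,g(\bar u))$, and $(\nu_n,-1)\in N(\xi_n;K)$. Choose $n_0$ so that, for $n\ge n_0$, the set $I(\xi_n)$ is contained in $I(\bar\xi)$ and occurs infinitely often in the sequence of active sets. Normal cones are closed and, by (2), depend only on the active set. Hence
$$(\bar\nu,-1)\in N(\xi_r;K)\subset N(\bar\xi;K)\qquad\forall r\ge n_0.$$
It follows that $\langle(\bar\nu,-1),\xi_r-\bar\xi\rangle=0$, which is the first equality in (3).

By (2), $(\nu_j,-1)\in L^\perp+\sum_ip_j^ia_i$ for some $p_j\in\mathbb R^k_+$ vanishing outside $I(\bar\xi)$. Put $h_r^i=\alpha_i-\langle a_i,\xi_r\rangle\ge0$. Then $\langle(\nu_j,-1),\xi_r-\bar\xi\rangle=-p_j\cdot h_r$. Subtracting this from the preceding equality completes the proof. □

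**Remark 2.1.** The first equality in (3) is the familiar identification of an exposed face [19]. The second is a non-negative factorization of a slack matrix, as in the work of Yannakakis [20].

**Definition 2.2.** Let $B:H\to Y$ be a bounded linear operator. Let $\psi:Y\to\mathbb R$ be $\mu$-strongly convex, $\mu>0$, with an $\ell$-Lipschitz gradient. Let $g$ and $\theta$ be generalized polyhedral convex functions on $H$ and $Y$, respectively. The problem
$$\min_{x\in H}\ F(x):=f(x)+g(x),\qquad f(x):=\min_{w\in Y}\,[\psi(Bx-w)+\theta(w)],\tag{4}$$
is called a *generalized composite program*.

For $\theta=\delta_{\{0\}}$ one has $F(x)=\psi(Bx)+g(x)$, a Hilbert space version of the model in [2]. Nothing is assumed about the range of $B$.

Let $w(x)$ be the unique minimizer in the definition of $f(x)$, and put
$$s(x)=Bx-w(x),\qquad R(x)=\nabla\psi(s(x)).$$
The Fermat rule and the strong convexity of $\psi$ give
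$$R(x)\in\partial\theta(w(x)),\qquad \mu\|s(x)-s(u)\|\le\|R(x)-R(u)\|.\tag{5}$$
The infimal convolution of $\psi$ and $\theta$ has the $\ell^{-1}$-strongly convex conjugate $\psi^*+\theta^*$. So it has an $\ell$-Lipschitz gradient, whose value at $Bx$ is $R(x)$. Consequently (see [21, Theorem 18.15]), $\nabla f=B^*R$ is $\ell\|B\|^2$-Lipschitz, and
$$f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle+\frac1{2\ell}\|R(u)-R(y)\|^2\qquad\forall u,y\in H.\tag{6}$$

## 3 Chains in Metric Spaces

This section provides the tool which replaces an error bound. Let $(Z,d)$ be a metric space.

**Definition 3.1.** A *$k$-chain* consists of points $z_0,\dots,z_N$ and $x_1,\dots,x_N$ of $Z$, vectors $p_j,h_j\in\mathbb R^k_+$, and numbers $c_j\ge0$ such that, whenever $1\le j\le r\le N$,
$$d(z_{j-1},z_j)^2\le c_j,\qquad d(z_j,x_j)^2\le c_j,$$
$$\big|d(z_{j-1},x_r)^2-d(z_j,x_r)^2-p_j\cdot h_r\big|\le c_j.$$
Its *cost* is $c=\sum_jc_j$. For $k=0$, the scalar products are zero.

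The restriction of a $k$-chain to consecutive indices is a $k$-chain. Denote by $p(\alpha,\beta]$ and $c(\alpha,\beta]$ the sums of $p_j$ and $c_j$ over $\alpha<j\le\beta$. Telescoping gives
$$\big|d(z_\alpha,x_r)^2-d(z_\beta,x_r)^2-p(\alpha,\beta]\cdot h_r\big|\le c(\alpha,\beta]\qquad(\alpha<\beta\le r).\tag{7}$$

**Theorem 3.1.** *For each $k\ge0$ there is a constant $C_k$, depending only on $k$, such that every $k$-chain of cost $c$ satisfies $d(z_0,z_N)\le C_k\sqrt c$.*

**Proof** We use induction on $k$. If $k=0$ and $N\ge1$, then (7) yields $d(z_0,x_N)^2\le2c$, so one can take $C_0=3$. Suppose that $k\ge1$ and $C_{k-1}$ exists.

*Step 1.* Call a $k$-chain *labeled* if each $j\in\{1,\dots,N\}$ has been assigned an index $l(j)\in\{1,\dots,k\}$ such that
$$h_r^{l(j)}\le5k\,h_j^{l(j)}\qquad\forall r\in\{1,\dots,N\}.\tag{8}$$
We claim that there are constants $A_0,\dots,A_k$, depending only on $k$, such that $d(z_0,z_N)\le A_m\sqrt c$ for every labeled chain with at most $m$ distinct labels.

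If $m=0$, then $N=0$, and we take $A_0=0$. Suppose that $A_{m-1}$ exists, and put $a=A_{m-1}+1$. Given a chain with $N\ge1$ and at most $m$ labels, fix a label $l$ which occurs. Let $j_1<\dots<j_n$ be all its positions, and let $j_0=0$. Put
$$\tilde p_i=p(j_{i-1},j_i],\qquad \tilde c_i=c(j_{i-1},j_i].$$
The subchain from $z_{j_{i-1}}$ to $z_{j_i-1}$ has at most $m-1$ labels. Therefore,
$$d(z_{j_{i-1}},z_{j_i})\le a\sqrt{\tilde c_i},\qquad d(z_{j_{i-1}},x_{j_i})\le2a\sqrt{\tilde c_i}.$$
By (7), $\tilde p_i\cdot h_{j_i}\le5a^2\tilde c_i$. Since all coordinates are non-negative, (8) implies that
$$0\le\tilde p_i^{\,l}h_r^l\le5k\,\tilde p_i^{\,l}h_{j_i}^l\le25ka^2\tilde c_i\qquad\forall r.$$
Delete the $l$-th coordinate of all the vectors $\tilde p_i$ and $h_{j_i}$. By (7) and the above estimates, the points $z_{j_i},x_{j_i}$, the shortened vectors, and the numbers $26ka^2\tilde c_i$ form a $(k-1)$-chain. Hence
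$$d(z_0,z_{j_n})\le C_{k-1}a\sqrt{26kc}.$$
The subchain from $z_{j_n}$ to $z_N$ has at most $m-1$ labels. So the claim holds with $A_m=a(1+C_{k-1}\sqrt{26k})$.

*Step 2.* Consider an arbitrary $k$-chain. The case $c=0$ is trivial, so after rescaling we may assume that $c=1$. Put $\rho=A_k+3$, and suppose that $d(z_0,z_N)\ge5\rho$.

Let $\alpha$ be the first index with $d(z_0,z_\alpha)\ge4\rho$. Then $d(z_0,z_\alpha)\le4\rho+1$, so there is a first index $\beta>\alpha$ with $d(z_\alpha,z_\beta)\ge\rho-2$. For $\alpha<r\le\beta$, one has
$$d(z_\alpha,x_r)\le\rho,\qquad3\rho\le d(z_0,x_r)\le5\rho+1.$$
Setting $\bar p=p(0,\alpha]$, we obtain from (7) that
$$7\rho^2\le\bar p\cdot h_r\le35\rho^2\qquad(\alpha<r\le\beta).$$
For $\alpha<j\le\beta$, choose $l(j)$ with $\bar p^{\,l(j)}h_j^{l(j)}\ge7\rho^2/k$. The upper bound just obtained shows that (8) holds on the subchain from $z_\alpha$ to $z_\beta$. Step 1 gives $d(z_\alpha,z_\beta)\le A_k=\rho-3$, a contradiction. Thus one can take $C_k=5\rho$. □

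**Remark 3.1.** Non-negativity is essential. For $z_j=x_j=j\in\mathbb R$, all the other requirements hold with $p_j=(2,1-2j)$, $h_r=(r,1)$, and $c_j=1$. Yet $d(z_0,z_N)=N$ and $\sqrt c=\sqrt N$.

**Remark 3.2.** Bounding a squared displacement by an additive quantity is a classical way to prove norm convergence. It was used by Bruck [22] for even convex functions, and by Sakai [23] and Kirchheim, Kopecká, and Müller [24] for products of projections.

## 4 FISTA on Hilbert Spaces

In this section we assume that (4) has a solution, and that the parameters satisfy
$$\gamma>0,\quad\gamma\ell\|B\|^2\le1,\qquad1\le t_n\le t_{n+1},\quad t_{n+1}^2-t_{n+1}\le t_n^2,\quad t_n\to\infty.\tag{9}$$
These conditions admit the original rule $t_1=1$, $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$, and the rules $t_n=(n+a-1)/a$ with $a\ge2$. They imply $t_{n+1}\le t_n+1$. Starting from any $y_1=x_0\in H$, FISTA computes
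$$x_n=\operatorname{prox}_{\gamma g}\big(y_n-\gamma\nabla f(y_n)\big),\qquad y_{n+1}=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\tag{10}$$
where $\operatorname{prox}_{\gamma g}(v)$ minimizes $\gamma g+\frac12\|\cdot-v\|^2$.

Multiplying $\psi$, $\theta$, and $g$ by $\gamma$, we assume in the two lemmas and in the proof of Theorem 4.1 that $\gamma=1$. For $n\ge1$, put
$$\Delta_n=x_n-x_{n-1},\qquad z_n=x_{n-1}+t_n\Delta_n,\qquad F_n=F(x_n)-\min F,$$
$$W_n=F_n+\tfrac12\|\Delta_n\|^2,\qquad E_n(u)=t_n^2F_n+\tfrac12\|z_n-u\|^2.$$
From (10) it follows that, for $n\ge2$,
$$z_{n-1}=x_{n-1}+t_n(y_n-x_{n-1}),\qquad z_n-z_{n-1}=t_n(x_n-y_n).\tag{11}$$

The first lemma combines the energy estimate of [8], with its remainder terms retained, and the weak convergence argument of [10, 11].

**Lemma 4.1.** *The sequences $\{x_n\}$ and $\{y_n\}$ converge weakly to a solution $\bar x$ of (4), and $\|x_n-y_n\|\to0$. The sequence $\{E_n(\bar x)\}$ is non-increasing. Moreover, with $\bar R=R(\bar x)$,*
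$$\sum_nt_n\|R(y_n)-\bar R\|^2<\infty,\qquad\sum_nt_n\|R(x_{n-1})-\bar R\|^2<\infty.\tag{12}$$

**Proof** The point $x_n$ minimizes the 1-strongly convex function
$$u\mapsto g(u)+f(y_n)+\langle\nabla f(y_n),u-y_n\rangle+\tfrac12\|u-y_n\|^2,$$
which majorizes $F$. Together with (6), this gives
$$F(x_n)-F(u)+\frac1{2\ell}\|R(u)-R(y_n)\|^2\le\tfrac12\|u-y_n\|^2-\tfrac12\|u-x_n\|^2\tag{13}$$
for all $u\in\operatorname{dom}g$. The right-hand side is affine in $u$.

Let $n\ge2$, and let $u$ be a solution. Add $t_n$ times (13) at $u$ to $t_n(t_n-1)$ times (13) at $x_{n-1}$. Using (9) and (11), we get
$$E_n(u)+\frac{t_n}{2\ell}\Big[\|R(u)-R(y_n)\|^2+(t_n-1)\|R(x_{n-1})-R(y_n)\|^2\Big]\le E_{n-1}(u).\tag{14}$$
Thus $\{E_n(u)\}$ converges, $\{z_n\}$ is bounded, and $F_n\to0$. Since
$$x_n=(1-t_n^{-1})x_{n-1}+t_n^{-1}z_n,\tag{15}$$
the sequence $\{x_n\}$ is bounded and $\Delta_n\to0$. Hence $x_n-y_n\to0$.

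Any two weak cluster points $u,u'$ of $\{x_n\}$ are solutions. As $E_n(u)-E_n(u')$ converges, so does $\langle z_n,u-u'\rangle$. By (15) and $\sum_nt_n^{-1}=\infty$, the sequence $\langle x_n,u-u'\rangle$ has the same limit. This forces $u=u'$, so $\{x_n\}$ has a weak limit $\bar x$. Summing (14) with $u=\bar x$, and noting that $t_n\ge2$ for large $n$, we obtain (12). □

**Lemma 4.2.** *The sequence $\{W_n\}$ is non-increasing, and $\sum_nt_nW_n<\infty$. There exist $k$, $n_0\ge2$, vectors $p_n,h_n\in\mathbb R^k_+$, and summable numbers $\omega_n\ge0$ such that*
$$\big|\langle z_j-z_{j-1},x_r-\bar x\rangle-p_j\cdot h_r\big|\le\omega_j\qquad(n_0\le j\le r).\tag{16}$$

**Proof** Put $\bar s=s(\bar x)$ and $\bar w=w(\bar x)$. By (10) and Lemma 4.1,
$$\nu_n:=y_n-x_n-B^*R(y_n)\in\partial g(x_n),\qquad\nu_n\to\bar\nu:=-B^*\bar R.$$
So Proposition 2.1 applies to $g$. By (5) and (12), both $s(x_n)$ and $s(y_n)$ tend to $\bar s$. Hence the interlaced sequence $w(y_1),w(x_1),w(y_2),\dots$ converges weakly to $\bar w$, and the corresponding subgradients $R(y_1),R(x_1),R(y_2),\dots$ converge in norm to $\bar R$. So Proposition 2.1 also applies to $\theta$.

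For large $n$, the first equality in (3), used for both functions, yields
$$\begin{aligned}F_n&=\psi(s(x_n))-\psi(\bar s)+\langle\bar R,w(x_n)-\bar w\rangle+\langle\bar\nu,x_n-\bar x\rangle\\&=\psi(s(x_n))-\psi(\bar s)-\langle\nabla\psi(\bar s),s(x_n)-\bar s\rangle.\end{aligned}$$
Consequently,
$$\frac\mu2\|s(x_n)-\bar s\|^2\le F_n\le\frac\ell2\|s(x_n)-\bar s\|^2.\tag{17}$$
From (5), (12), and (17) we deduce that $\sum_{n\ge2}t_nF_{n-1}<\infty$.

Next, (13) with $u=x_{n-1}$ gives
$$W_n\le F_{n-1}+\frac{(t_{n-1}-1)^2}{2t_n^2}\|\Delta_{n-1}\|^2\le W_{n-1}.$$
Multiplying the first inequality by $t_n^2$ and using (9), we find that
$$t_n^2W_n+\tfrac12t_{n-1}\|\Delta_{n-1}\|^2\le t_{n-1}^2W_{n-1}+t_nF_{n-1}.$$
Therefore $\sum_nt_n\|\Delta_n\|^2<\infty$, and so $\sum_nt_nW_n<\infty$.

Finally, since $x_j-y_j=(\bar\nu-\nu_j)+B^*(\bar R-R(y_j))$, formula (11) shows that
$$\begin{aligned}\langle z_j-z_{j-1},x_r-\bar x\rangle={}&t_j\langle\bar\nu-\nu_j,x_r-\bar x\rangle+t_j\langle\bar R-R(y_j),w(x_r)-\bar w\rangle\\&+t_j\langle\bar R-R(y_j),s(x_r)-\bar s\rangle.\end{aligned}$$
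For large $j$ and $r$, each of the first two terms factors as in (3). After concatenating the vectors, their sum has the form $p_j\cdot h_r$ with $p_j,h_r\in\mathbb R^k_+$. If $r\ge j$, then $F_r\le W_j$. By (17), the absolute value of the third term is then at most
$$\omega_j:=t_j\big(\tfrac12\|R(y_j)-\bar R\|^2+\mu^{-1}W_j\big).$$
These numbers are summable, which proves (16). □

**Theorem 4.1.** *Suppose that the generalized composite program (4) has a solution and that (9) holds. Then, for every $x_0\in H$, the sequence $\{x_n\}$ defined by (10) converges in norm to a solution. Moreover,*
$$F(x_n)-\min F=o(t_n^{-2}),\qquad\|x_n-x_{n-1}\|=o(t_n^{-1}).$$

**Proof** We group the iterations into blocks whose lengths match the momentum parameter. Starting from the index $n_0$ of Lemma 4.2, put
$$n_i=n_{i-1}+\lceil t_{n_{i-1}}\rceil,\qquad J_i=\{n_{i-1}+1,\dots,n_i\},\qquad\Omega_i=\sum_{j\in J_i}t_jW_j.$$
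Then $\sum_i\Omega_i<\infty$. With $\tau=t_{n_{i-1}}$, the block $J_i$ has between $\tau$ and $2\tau$ elements, and $\tau\le t_j\le3\tau$ on it. The monotonicity of $\{W_n\}$ and the Cauchy–Schwarz inequality give
$$t_{n_i}^2W_{n_i}\le9\Omega_i,\qquad\Big(\sum_{j\in J_i}\|\Delta_j\|\Big)^2\le4\Omega_i.\tag{18}$$

Write $\hat z_i=z_{n_i}$ and $\hat x_i=x_{n_i}$. Since $z_n-x_n=(t_n-1)\Delta_n$, it follows from (18) that
$$\sum_i\|\hat z_i-\hat x_i\|^2<\infty,\qquad\sum_i\|\hat z_i-\hat z_{i-1}\|^2<\infty.$$
In addition, $\|\hat z_i-\bar x\|^2=2E_{n_i}(\bar x)-2t_{n_i}^2F_{n_i}$ is the difference of a bounded monotone sequence and a summable sequence. So the numbers
$$\eta_i=\|\hat z_{i-1}-\bar x\|^2-\|\hat z_i-\bar x\|^2$$
are absolutely summable. For $r\ge i$, one has
$$\|\hat z_{i-1}-\hat x_r\|^2-\|\hat z_i-\hat x_r\|^2=\eta_i+2\sum_{j\in J_i}\langle z_j-z_{j-1},\hat x_r-\bar x\rangle.$$
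By (16), every finite segment of the sequences $\{\hat z_i\}$, $\{\hat x_i\}$ is a $k$-chain, with the vectors $2\sum_{j\in J_i}p_j$ and $h_{n_i}$ and the summable numbers
$$c_i=\|\hat z_i-\hat z_{i-1}\|^2+\|\hat z_i-\hat x_i\|^2+|\eta_i|+2\sum_{j\in J_i}\omega_j.$$
Theorem 3.1 now gives
$$\|\hat z_\alpha-\hat z_\beta\|^2\le C_k^2\sum_{i>\alpha}c_i\qquad(\alpha<\beta).$$
Thus $\{\hat z_i\}$, and hence $\{\hat x_i\}$, converges in norm. By the second estimate in (18), the whole sequence $\{x_n\}$ converges in norm, and its limit is $\bar x$.

For $n\in J_{i+1}$, one has $t_n^2W_n\le9t_{n_i}^2W_{n_i}\le81\Omega_i$. This proves the two rate assertions. □

**Corollary 4.1.** *Let $M:H\to H$ be a bounded self-adjoint positive semidefinite operator, $q\in H$, and $K\subset H$ a generalized polyhedral convex set. Suppose that the generalized AVI*
$$\bar x\in K,\qquad\langle M\bar x+q,x-\bar x\rangle\ge0\quad\forall x\in K$$
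*has a solution. Let $\gamma>0$, $\gamma\|M\|\le1$, and let $\{t_n\}$ be as in (9). Then the sequence $x_n=P_K(y_n-\gamma(My_n+q))$, with $y_n$ as in (10), converges in norm to a solution.*

**Proof** Apply Theorem 4.1 with $B=M^{1/2}$, $\psi=\frac12\|\cdot\|^2$, $\theta=\delta_{\{0\}}$, and $g=\langle q,\cdot\rangle+\delta_K$. The solutions of this convex quadratic program are those of the AVI [5, Theorem 2.2]. □

**Corollary 4.2.** *Let $K,Q\subset H$ be nonempty generalized polyhedral convex sets whose distance is attained, and let $\{t_n\}$ be as in (9). Then the sequence $x_n=P_KP_Qy_n$, with $y_n$ as in (10), converges in norm to a point of $K$ nearest to $Q$.*

**Proof** Take $B=I$, $\psi=\frac12\|\cdot\|^2$, $\theta=\delta_Q$, $g=\delta_K$, and $\gamma=1$. □

**Remark 4.1.** These corollaries extend the norm convergence results of [14] from closed affine subspaces to generalized polyhedral convex sets. By [12], Corollary 4.1 fails for general closed convex cones. We have not assumed strict complementarity, nor that the active set becomes constant.

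## 5 Unrestricted Projections on Hilbert Spaces

The vectors $h_r$ in (16) are non-negative because FISTA enforces all constraints at each step. We now show what can happen when constraints are enforced one at a time, in an arbitrary order.

We use the von Neumann–Halperin theorem [15, 25]: the powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. Three ideas come from [16, 17]: rotating a vector through a fan of lines, encoding a chain of subspaces in the powers of one operator, and concatenating the rotations. The new point is that all the remaining operators can be projections onto three fixed hyperplanes.

**Lemma 5.1.** *For every $\varepsilon>0$, there are a Euclidean space $G$ with an orthonormal basis $v_1,\dots,v_N,e,e'$ and nonzero vectors $a\perp e'$, $a'\perp e$ with the following property. Some finite product $S$ of the projections onto $a^\perp$, $(a')^\perp$, and*
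$$X_j=\operatorname{span}\{v_j,\dots,v_N,e,e'\}\qquad(j=1,\dots,N+1)$$
*satisfies $\|Se-e'\|<\varepsilon$.*

**Proof** Identify $X_{N+1}$ with $\mathbb R^2$ by means of $e,e'$. Choose $N$ so that $1-\cos^N\frac{\pi}{2N}<\varepsilon/2$, and put $u_j=(\cos\frac{j\pi}{2N},\sin\frac{j\pi}{2N})$. Projecting $e$ successively onto $\mathbb Ru_1,\dots,\mathbb Ru_N$ gives $(\cos^N\frac{\pi}{2N})e'$.

Let $A:G\to\mathbb R^2$ be the identity on $X_{N+1}$, and let $Av_j=\beta_ju_j$, with positive integers $\beta_j$ to be chosen. Define $a,a'$ by $Ax=(\langle a,x\rangle,\langle a',x\rangle)$. Put
$$\Gamma_j=AP_{X_j}A^*=I+\sum_{i\ge j}\beta_i^2u_iu_i^{T}.$$
Since $P_{X_j\cap\ker A}=P_{X_j}-P_{X_j}A^*\Gamma_j^{-1}AP_{X_j}$, the operator $P_{X_{N+1}}P_{X_j\cap\ker A}$ acts on $X_{N+1}$ as $I-\Gamma_j^{-1}$.

Fix $\beta_{j+1},\dots,\beta_N$, and let $\beta_j\to\infty$. The larger eigenvalue of $\Gamma_j$ is at least $\beta_j^2$, and its eigenspace tends to $\mathbb Ru_j$. The smaller eigenvalue stays in a bounded subset of $[1,\infty)$. Hence
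$$(I-\Gamma_j^{-1})^{\beta_j}\to u_ju_j^T.$$
Choose $\beta_N,\dots,\beta_1$, in this order, so that each error is less than $\varepsilon/(2N)$. The product of these $N$ powers, applied in the order $j=1,\dots,N$, sends $e$ to a point at distance less than $\varepsilon$ from $e'$. It remains to replace each $P_{X_j\cap\ker A}$ by a sufficiently high power of $P_{X_j}P_{a^\perp}P_{(a')^\perp}$. □

**Theorem 5.1.** *The following assertions hold.*

(a) *On $\ell^2$ there are a self-adjoint operator $M$ with $0\le M\le I$, three closed hyperplanes through the origin, and a sequence which does not converge in norm, each term of which is obtained from the preceding one by the gradient step $x\mapsto x-Mx$ or by projection onto one of the hyperplanes.*

(b) *In $\ell^2\oplus\ell^2$ there are two closed linear subspaces and three closed hyperplanes through the origin such that some sequence of successive projections onto these five sets does not converge in norm.*

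**Proof** (a) For each $n\ge1$, apply Lemma 5.1 with $\varepsilon=2^{-n-2}$. Label an orthonormal basis of $\ell^2$ in the order
$$v^1_1,\dots,v^1_{N_1},e_1,\ v^2_1,\dots,v^2_{N_2},e_2,\ \dots,$$
and realize the $n$-th space as $G_n=\operatorname{span}\{v^n_1,\dots,v^n_{N_n},e_n,e_{n+1}\}$. Let $a_n,a_n'\in G_n$ be the corresponding vectors.

A *tail* is the closed span of all basis vectors from a given one onward. Let $Y_n$ be the tail starting at $v_1^n$. The projections onto $Y_n\cap a_n^\perp$, $Y_n\cap(a_n')^\perp$, and the tails starting at $v_1^n,\dots,v^n_{N_n},e_n$ leave $G_n$ invariant. On $G_n$ they coincide with the projections of Lemma 5.1. So a finite product $S_n$ of them satisfies
$$\|S_ne_n-e_{n+1}\|<2^{-n-2}.\tag{19}$$
We modify the products $S_n$ three times, preserving the strict inequalities (19).

First, for positive numbers $\sigma_n$, put
$$b_0=\sum_n\sigma_na_n,\qquad b_1=\sum_{n\text{ odd}}\sigma_na_n',\qquad b_2=\sum_{n\text{ even}}\sigma_na_n'.$$
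Let $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$. We have $a_m\perp Y_n$ for $m<n$, and $a_m'\perp Y_n$ for $m<n-1$. Hence the distances from $\sigma_n^{-1}P_{Y_n}b_0$ to $a_n$ and from $\sigma_n^{-1}P_{Y_n}b_{i(n)}$ to $a_n'$ are at most
$$\sum_{m>n}\frac{\sigma_m}{\sigma_n}\big(\|a_m\|+\|a_m'\|\big).$$
If $\sigma_n$ decreases fast enough, these sums are smaller than any prescribed positive numbers, simultaneously for all $n$. The projection onto $Y_n\cap b^\perp$ depends norm continuously on the nonzero vector $P_{Y_n}b$. So we can replace $a_n,a_n'$ in $S_n$ by $b_0,b_{i(n)}$ and keep (19).

Second, replace each factor $P_{Y_n\cap b_i^\perp}$ by a sufficiently high power of $P_{Y_n}P_{b_i^\perp}$. Now $S_n$ is a product of the projections onto $b_0^\perp,b_1^\perp,b_2^\perp$ and of tail projections.

Third, let $\Pi_j$ be the projection onto the $j$-th tail, so that $\Pi_1=I$. Each $\Pi_j$ occurs in at most one $S_n$. Hence there are numbers $\varepsilon_j\in(0,1)$ such that (19) persists when every $\Pi_j$ is replaced by a contraction within $\varepsilon_j$ of it. Put $\tau_1=1/2$. For $j\ge2$, choose an integer $r_j$ with $\tau_{j-1}^{r_j}<\varepsilon_j$, and then $\tau_j\in(\tau_{j-1},1)$ with $\tau_j^{r_j}>1-\varepsilon_j$. The diagonal operator $T$ with entries $\tau_j$ satisfies $\|T^{r_j}-\Pi_j\|\le\varepsilon_j$. Replace $\Pi_j$ by $T^{r_j}$ for $j\ge2$, and omit $\Pi_1$.

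Every $S_n$ is now a product of $T$ and the three hyperplane projections. Since these are contractions, (19) gives
$$\|S_n\cdots S_1e_1-e_{n+1}\|<\tfrac14\qquad\forall n.$$
The resulting orbit of $e_1$ is not a Cauchy sequence. This proves (a), with $M=I-T$.

(b) Put $U=\ell^2\oplus\{0\}$ and $V=\{(T^{1/2}x,(I-T)^{1/2}x):x\in\ell^2\}$. The subspace $V$ is the range of an isometry, and $P_UP_V(x,0)=(Tx,0)$. The projection onto $(b_i,0)^\perp$ maps $(x,0)$ to $(P_{b_i^\perp}x,0)$. Hence the orbit from (a) embeds as a subsequence of a sequence of successive projections. □

**Remark 5.1.** Two subspaces of infinite codimension are necessary in (b). For one closed subspace $U$ and finitely many hyperplanes $b_i^\perp$, every orbit of $x_0$ lies in the finite-dimensional span of $x_0$, $P_Ux_0$, and the vectors $b_i$, $P_Ub_i$. By the theorem of Amemiya and Ando [26], successive projections onto finitely many closed subspaces converge weakly. So these orbits converge in norm.

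## 6 Conclusions

Under the standard parameter conditions, FISTA converges in norm for every solvable symmetric monotone generalized AVI on a Hilbert space, and for every solvable generalized composite program. Error bounds are not needed for this conclusion. In contrast, three linear equations enforced in an unrestricted order can destroy the norm convergence of the gradient method and of alternating projections.

Our proof does not identify the limit of FISTA among the solutions, and the constants $C_k$ it produces grow very rapidly. Their optimal growth is left open. So is the question whether fewer than three hyperplanes suffice in Theorem 5.1.
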